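# Optimal Multirate Multicast Rates from FIFO Links and Round-Robin Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Algorithms that maximize total receiver utility in multirate multicast networks rely on links that compute prices, mark packets or schedule sessions. We show that ordinary FIFO links suffice. Receivers put tokens into circulation, and each junction node deals the tokens it gets, in round-robin order, to its parent and to those children to which it owes tokens. We analyze this rule in a fluid model with lossless links, unqueued feedback, and arbitrary constant positive propagation delays.

With fixed numbers of tokens, the rule uses no step size, clock or numerical message. On every network and from every state, its throughputs converge to the weighted proportionally fair multirate allocation, adjusted by a linear propagation-delay term. The number of round trips needed for a given weighted mean error is polynomial in the hop count and in the ratio of the largest round-trip time to the smallest branch propagation delay. It is only polylogarithmic in the number of receivers and groups. The same accuracy, up to a factor of two, is attained with sufficiently small packets and jitter. If each node knows the propagation delay of its own branch and revises its token count using clocks of equal rate, the fluid throughputs converge to the exact optimum for all nondecreasing concave utilities with Lipschitz derivatives.

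## I. INTRODUCTION

A layered multicast stream can be thinned at the branching points of its tree, so that each receiver obtains a rate suited to its own path. The load that a group places on a link is then the largest rate of any receiver behind that link. Groups compete for bandwidth, while the members of one group share it. A rate control algorithm must therefore decide both how to divide a link among groups and which members of a group should answer for its use.

Kar, Sarkar and Tassiulas [1] posed this as the maximization of total receiver utility. They gave each branch of a tree its own rate variable and attached a price to the constraint that a branch cannot run faster than its parent. Their two algorithms keep state only for neighboring nodes. They left three difficulties. The convergence proofs assume synchronous updates, auxiliary "pseudo-rates" must be reported to the links, and prices with a wide dynamic range must be carried in few bits.

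Later algorithms use binary congestion feedback [2], packet marking [3], explicit price splitting [4], or backpressure scheduling [5], [6]. In [5], shadow traffic flows from the receivers toward the source. Backpressure and credit schemes have also been designed for max-min fairness [7] and layered video [8]. All of these need active cooperation from the links.

For unicast traffic there is an alternative. At an equilibrium of window flow control over FIFO links, queueing delays are Lagrange multipliers for proportional fairness [9], [10]. Walton [11] proved a corresponding limit theorem for product-form networks, and traces the idea to Schweitzer and Kelly. Bramson [12] introduced an entropy function to prove convergence in FIFO fluid networks. Tang et al. [13] studied window dynamics with propagation delays, including oscillations within a round trip.

The usual ways of merging acknowledgments do not carry this over to multicast. A junction that waits for all its children forces them to a single rate. A junction that follows its fastest child gives many identical receivers the bandwidth share of one. The optimum requires the windows of the fastest receivers to add up, while slower receivers contribute nothing. The junction has to find this division from delayed, bursty feedback.

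We show that round robin with one counter per child does so. Our results assume lossless FIFO links, feedback that is not queued, and constant positive propagation delays.

- With fixed weights, throughputs in the fluid model converge to the delay-adjusted proportionally fair rates. For a given hop count and ratio of delays, the convergence time in round trips is polylogarithmic in network size (Theorem 1).
- With locally revised weights, they converge to the exact optimum of the problem in [1]. This needs equal-rate clocks, knowledge of each node's own branch delay, and nondecreasing concave utilities with Lipschitz derivatives. Strict concavity is unnecessary (Theorem 2).
- The fixed-weight guarantee survives sufficiently small packets and jitter (Theorem 3).

No price or pseudo-rate is ever transmitted, and there are no synchronous rounds. We know of no earlier multirate algorithm that provably maximizes utility over links that only forward packets in FIFO order. We do not claim the best dependence on accuracy: synchronous methods with explicit link feedback are faster for some unicast objectives [14], [15].

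Section II states the problem and Section III introduces the junction rule. Sections IV and V analyze the two algorithms. Section VI treats implementation, and Section VII concludes.

## II. PROBLEM STATEMENT

### A. Terminology

We follow the tree terminology of [1]. Each group has a source and a fixed tree with receivers at its leaves. The branching points are *junction nodes*. A *branch* runs from a source or junction to the next junction or receiver. We use the index $j$ both for a branch and for the node at its lower end.

There are $N$ branches over all groups. Branch $j$ has children $C_j$ and, unless it starts at a source, a parent $\pi(j)$. It follows a nonempty path $L_j$ of links. Link $l$ has capacity $c_l>0$ and is used by the set of branches $K_l$. No source-to-receiver route has more than $h$ hops. We choose units so that $\max_l c_l=1$, and write $y(K_l)=\sum_{j\in K_l}y_j$.

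Branches of the same group may share links, so junctions may be end hosts of an overlay.

### B. The Optimization Problem

The feasible branch rates form the polytope

$$Y=\{y\ge0:\ y(K_l)\le c_l\text{ for all }l,\quad y_j\le y_{\pi(j)}\text{ whenever }\pi(j)\text{ exists}\}\subseteq[0,1]^N.$$

Receiver $j$ has a utility $U_j$ and a minimum rate $b_j\ge0$. For junctions, put $U_j=0$ and $b_j=0$. As shown in [1], the multirate problem is equivalent to

$$\mathbf P:\qquad \max\ U(y)=\sum_jU_j(y_j)\quad\text{subject to } y\in Y,\ y\ge b.$$

A maximum receiver rate is enforced by a rate limiter, which we count as one more link.

### C. The Network Model

Each link is a work-conserving FIFO queue that loses no data. Data travel down a branch through its links. *Requests* travel up the branch and experience only propagation delay. The total propagation delay of branch $j$, down and up, is a constant $d_j>0$. It may be distributed along the branch in any way.

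## III. SOLUTION APPROACH

### A. The Dealing Rule

A *token* is a data packet when it moves down a branch and a request when it moves up. Node $j$ creates $w_j$ tokens. We call $w_j$ its *weight*, require $w_j>0$ for receivers and $w_j\ge0$ for junctions, and put $W=\sum_jw_j$.

For each child $k$, a node records the *debt* $\Lambda_k$: the tokens received from $k$ minus the tokens sent to $k$.

> **Dealing rule.** Send every token on immediately. Choose its destination by round robin among the parent and the children with positive debt.

A receiver has no children, so it answers each data packet with a request. A source answers each request with a data packet on the same branch.

### B. The Fluid Equations

Branch $j$ has the following cumulative *counters*, in the order in which tokens pass them:

- $R_j$, the requests sent by node $j$;
- $P_j$, the requests that have reached the upper end of the branch;
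- $A_j$, the data sent into the branch;
- $I_{lj}$ and $O_{lj}$, the data that have entered and left link $l$, for each $l\in L_j$ in turn;
- $D_j$, the data delivered to node $j$.

A *run* on a time interval is a family of nondecreasing Lipschitz counters, each at least as large as the next in this list, that satisfies the conditions below whenever the times involved lie in the interval. Its initial state is arbitrary. Statements about derivatives hold almost everywhere.

*Propagation.* Consecutive counters $X,X'$, other than $(P_j,A_j)$ and $(I_{lj},O_{lj})$, are joined by a delay line: $X'(t+\delta)=X(t)$ for a constant $\delta\ge0$. The delays on branch $j$ sum to $d_j$.

*Links.* Put $Q_l=\sum_{j\in K_l}(I_{lj}-O_{lj})$ and $p_l=Q_l/c_l$. Then

$$\sum_{j\in K_l}\dot O_{lj}\le c_l,\ \text{ with equality if }Q_l>0;\qquad O_{lj}(t+p_l(t))=I_{lj}(t).\tag{1}$$

*Nodes.* Put $\Lambda_j=P_j-A_j$. This is zero on branches that start at a source. Token conservation and round robin give

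$$R_j-D_j=w_j+\sum_{k\in C_j}\Lambda_k,\tag{2}$$

$$\dot A_k\le\dot R_j\ \text{ for }k\in C_j,\ \text{ with equality if }\Lambda_k>0.\tag{3}$$

Section VI derives these equations as limits of the packet system.

### C. Interpretation of the Debts

Define the tokens in flight on branch $j$, its round-trip time, and its *round-trip rate* by

$$M_j=R_j-D_j-\Lambda_j,\qquad \tau_j=d_j+\sum_{l\in L_j}p_l,\qquad y_j=M_j/\tau_j.$$

Equation (2) says that at all times

$$w_j=y_j\tau_j+\Lambda_j-\sum_{k\in C_j}\Lambda_k,\qquad\text{and hence}\quad\sum_jM_j=W.\tag{4}$$

Now consider maximizing

$$F_w(y)=\sum_j(w_j\log y_j-d_jy_j)\quad\text{over }Y.$$

This is weighted proportional fairness with the delay term familiar from unicast windows [9]. The maximizer $\hat y=\hat y(w)$ is positive and unique. Indeed, $F_w$ is strictly concave in the coordinates of positive weight, and a junction of weight zero must take the largest rate among its children.

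There are multipliers $\hat p_l,\hat q_j\ge0$ for the capacity and parent constraints, with $\hat q_j=0$ on source branches. They satisfy complementary slackness and

$$w_j/\hat y_j=\hat\tau_j+\hat q_j-\sum_{k\in C_j}\hat q_k,\qquad \hat\tau_j=d_j+\sum_{l\in L_j}\hat p_l.\tag{5}$$

Multiplying (5) by $\hat y_j$ gives (4), with $\hat q_j\hat y_j$ in place of $\Lambda_j$. In [1], this product is interpreted as the payment of a subtree for the links above it. Under the dealing rule it is the number of tokens that the subtree has lent upstream. Conservation of tokens thus enforces one optimality condition at every instant. We must show that the dynamics enforce the others.

## IV. FIXED WEIGHT ALGORITHM

The first algorithm is the dealing rule with constant weights.

Let $\tau$ bound all the round-trip times $\tau_j(t)$ during the run and all the optimal values $\hat\tau_j$. Since $\sum_lQ_l\le W$ and $\sum_j\hat y_j\hat\tau_j=W$, one valid choice is always

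$$\tau_0=d_{\max}+W/c_{\min}.$$

Any smaller valid bound may be used. Put $\rho=\tau/d_{\min}$.

We measure error by

$$\mathcal E(y)=\frac1W\sum_j(w_j+d_j\hat y_j)\,g(y_j/\hat y_j),\qquad g(u)=\frac{(u-1)^2}{u+1}.$$

If $\mathcal E(y)\le\epsilon$ and $0<\delta\le1$, the receivers whose relative error exceeds $\delta$ have total weight at most $3\epsilon W/\delta^2$.

**Theorem 1:** There is an absolute constant $C_0$ for which the following hold on every network, for all delays $d_j>0$ and all weights as in Section III.

(a) Let $0<\epsilon\le1$ and $\ell=1+\log\big(hN\tau/(W\epsilon)\big)$. In every run on $[0,T]$ with

$$T\ge C_0\,(h\rho)^3\,\ell^5\,\epsilon^{-2}\,\tau,$$

the throughputs $\bar y_j=(D_j(T)-D_j(0))/T$ satisfy $\mathcal E(\bar y)\le\epsilon$.

(b) In every run on $[0,\infty)$, $y(t)\to\hat y$. Every limit point of $\big((p_l(t))_l,(\Lambda_j(t)/\hat y_j)_j\big)$ is a vector of optimal multipliers.

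The proof has three main steps. An entropy function shows that queues and debts change slowly on average. While they change slowly, the round-trip rates nearly satisfy feasibility and complementary slackness. Together with (4), these conditions place the rates near $\hat y$.

### A. Elementary Bounds

Induction down each tree in (5) gives

$$w_j/\hat y_j+\sum_{k\in C_j}\hat q_k=\hat\tau_j+\hat q_j\le h\tau.\tag{6}$$

The identity $\sum_j\hat y_j\hat\tau_j=W$ gives $W\le N\tau$ and $\|\hat y\|_1\le W/d_{\min}$. The function $g(u)=u-3+4/(u+1)$ is convex and 3-Lipschitz on $[0,\infty)$. Thus $\mathcal E$ is convex, and by (6),

$$|\mathcal E(y)-\mathcal E(y')|\le\frac{6h\tau}{W}\|y-y'\|_1.\tag{7}$$

The *active inputs* of node $j$ are the rate $\dot D_j$ and the rates $\dot P_k$ of its children with $\Lambda_k>0$. Put $a=(h+2)\tau$.

**Lemma 1:**

(i) $\dot R_j$ is the arithmetic mean of the active inputs of node $j$. If $\Lambda_k=0$, then $\dot A_k=\dot P_k$.

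(ii) After time $a$, every counter has rate at most 1. Also $y_j(t)\le1$ for $a\le t\le T-\tau$.

(iii) If $s'-s\ge\tau$, then

$$\sum_j\big(R_j(s')-D_j(s)\big)\le W\big((s'-s)/d_{\min}+2h\big).$$

The $j$th term bounds the increase on $[s,s']$ of every counter of branch $j$.

*Proof:* (i) A nonnegative function has derivative zero at any interior zero where it is differentiable. This gives the second claim. Differentiating (2) gives $\dot R_j+\sum_k\dot A_k=\dot D_j+\sum_k\dot P_k$. Cancel the children with zero debt and apply (3) to the rest.

(ii) By (1), $\dot O_{lj}\le1$, so $\dot D_j\le1$ after time $\tau$. Induction from the leaves, using (i), gives $\dot R_j\le1$ after time $h\tau$. The bound follows for $P_j$ and $A_j$ after $(h+1)\tau$, and for all $I_{lj}$ after $a$. The content of a delay line or queue is what it will emit during its current delay. Hence $M_j\le\tau_j$.

(iii) For a delay line on branch $j$,

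$$\int_s^{s'}(X-X')=\int_{s'-\delta}^{s'}X-\int_s^{s+\delta}X'\ge\delta\big(X'(s')-X(s)\big)\ge\delta\big(D_j(s')-R_j(s)\big).$$

Summing over the delay lines gives $d_j(D_j(s')-R_j(s))\le\int_s^{s'}M_j$. By (2), $R_j-D_j$ is at most the total weight at or below $j$. Therefore $\sum_j(R_j-D_j)\le hW$ at both $s$ and $s'$. Combine these bounds with $\sum_jM_j=W$. ∎

### B. Dissipation

Let $v(t)=\sum_l|\dot Q_l(t)|+\sum_j|\dot\Lambda_j(t)|$. The link calculation below adapts Bramson's entropy [12]. The dealing rule is designed so that junctions dissipate the same quantity.

**Lemma 2:** If $T\ge a+\tau$, then

$$\int_a^{T-\tau}v\,dt\le6W\sqrt{h\ell T/d_{\min}}.$$

In an infinite run, $\int_a^\infty v^2dt<\infty$.

*Proof:* Let $\phi(x)=x\log x$, with $\phi(0)=0$. Taylor's theorem gives

$$H(x,x'):=x\log(x/x')-x+x'\ge\frac{(x-x')^2}{2(x+x')},\tag{8}$$

where both sides are read as zero at $(0,0)$. Define

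$$\Phi(t)=\sum_{\text{delay lines}}\int_t^{t+\delta}\phi(\dot X')+\sum_l\Big(Q_l(t)+\sum_{j\in K_l}\int_t^{t+p_l(t)}\phi(\dot O_{lj})\Big).$$

For $t\in[a,T-\tau]$, all these rates are at most 1, so $\Phi\le W$. The intervals of integration have total length $\sum_j\tau_j\le N\tau$, and the rates integrate over them to $W$. Jensen's inequality gives $\Phi\ge W\log(W/(N\tau))$. Thus $\Phi$ stays in an interval of length at most $W\ell$.

The *flux* of a delay line, link or node is the sum of $\phi$ over its input rates minus the sum over its output rates. Each counter is the output of one element and the input of another, so the fluxes sum to zero. A source has flux zero. The derivative of a delay line's term in $\Phi$ equals its flux.

For link $l$, put $\theta(t)=t+p_l(t)$ and $\alpha_l=\sum_j\dot I_{lj}$. Then $\dot\theta=\alpha_l/c_l$ where $Q_l>0$, and $\dot\theta=1$ where $Q_l=0$. The map $\theta$ is nondecreasing and Lipschitz, so we may change variables through it. By (1), $\dot I_{lj}=\dot O_{lj}(\theta)\dot\theta$, and therefore

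$$\phi(\dot O_{lj}(\theta))\,\dot\theta=\phi(\dot I_{lj})-\dot I_{lj}\log\dot\theta,$$

with both sides zero where $\dot\theta=0$. The derivative of the link's term in $\Phi$ is consequently its flux plus $\dot Q_l-\alpha_l\log\dot\theta$. This last quantity equals $-H(\alpha_l,c_l)$ if $Q_l>0$, and zero otherwise.

At node $j$, children with zero debt contribute no flux. Each active input $x$ is matched by an output of rate $\dot R_j$, which is the mean of the active inputs. The flux is therefore $\sum_x(\phi(x)-\phi(\dot R_j))=\sum_xH(x,\dot R_j)$. Altogether,

$$-\dot\Phi=\sum_{l:\,Q_l>0}H(\alpha_l,c_l)+\sum_j\ \sum_{x\text{ active at }j}H(x,\dot R_j).\tag{9}$$

The nonzero terms of $v$ are $|\alpha_l-c_l|$ for nonempty queues and $|\dot P_k-\dot R_{\pi(k)}|$ for positive debts. In these cases $c_l=\sum_j\dot O_{lj}$ and $\dot R_{\pi(k)}=\dot A_k$. Let $\Sigma(t)$ be the sum of the rates of all counters. By (8), (9) and Cauchy–Schwarz,

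$$v^2\le-2\Sigma\dot\Phi.$$

A branch has at most $6h$ counters, so Lemma 1(iii) gives $\int_0^T\Sigma\le18hWT/d_{\min}$. Another application of Cauchy–Schwarz proves the first claim. The second follows from $\Sigma\le6hN$ after time $a$. ∎

Lemma 2 permits instantaneous rates to oscillate forever, provided the oscillations cancel at the queues. It rules out sustained queue oscillations in our model. Tang et al. [13] report queue instability in a multi-link example with constant windows; we have not reconciled that example with the present model.

### C. Round-Trip Rates

Different branches can oscillate with different periods. We compare them through one averaging kernel that suppresses all the periods at once.

Fix an integer $m\ge1$ and put $S=(2m+4)\tau$. Let $\xi=\xi_0+\dots+\xi_m$, where the $\xi_i$ are independent and uniform on $[0,2\tau]$. For $a\le t\le T-S-\tau$, put $V(t)=\int_t^{t+S}v$.

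Call a queue or debt *persistent* if it is positive throughout $[t,t+S]$. The values at time $t$ of all nonpersistent queues and debts sum to at most $V(t)$.

**Lemma 3:** There are numbers $e_j=e_j(t)\ge0$ such that every counter $X$ of branch $j$ satisfies

$$|\mathbb E\,\dot X(t+\xi)-y_j(t)|\le e_j,\qquad e(t):=\sum_je_j\le N2^{-m}+\frac{(2m+4)V(t)}{d_{\min}}.\tag{10}$$

Consequently, at time $t$,

$$y(K_l)-c_l\le\sum_{j\in K_l}e_j,\qquad y_j-y_{\pi(j)}\le e_j+e_{\pi(j)}.\tag{11}$$

If $Q_l$, respectively $\Lambda_j$, is persistent, the corresponding bound in (11) holds for the absolute value.

*Proof:* Freeze $\tau_j$ and $M_j$ at time $t$, and put

$$Z(s)=X(s+\tau_j)-X(s)-M_j,\qquad t\le s\le t+2(m+1)\tau.$$

Close the list of counters of branch $j$ into a cycle by following $D_j$ with $R_j$. Going once around this cycle from $X$ expresses $Z(s)$ as a telescoping sum. Delay lines contribute zero. The remaining terms have the forms

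$$O_{lj}(s'+p_l(t))-I_{lj}(s'),\qquad \sum_{k\in C_j}\big(\Lambda_k(s')-\Lambda_k(t)\big),\qquad \Lambda_j(t)-\Lambda_j(s').$$

In each term, $s'-s$ is a constant in $[0,\tau]$. The constants subtracted in the last two forms add up to $M_j$ by (4).

Write $\operatorname{osc}$ for the maximum minus the minimum on $[t,t+S]$, and let $p_l^\pm$ be the extreme values of $p_l$ there. By (1), the first form has absolute value at most $O_{lj}(s'+p_l^+)-O_{lj}(s'+p_l^-)$. Its integral over $s$ is at most $\operatorname{osc}(p_l)\operatorname{osc}(O_{lj})$. Hence

$$\int|Z|\le\kappa_j:=\sum_{l\in L_j}\operatorname{osc}(p_l)\operatorname{osc}(O_{lj})+S\Big(\operatorname{osc}\Lambda_j+\sum_{k\in C_j}\operatorname{osc}\Lambda_k\Big).$$

Since $\sum_{j\in K_l}\operatorname{osc}(O_{lj})\le c_lS$, we have $\sum_j\kappa_j\le2SV(t)$.

Divide $[0,2\tau]$ into cells of length $\tau_j$ and a remainder shorter than $\tau$. With probability at least $1-2^{-m}$, one of $\xi_1,\dots,\xi_m$ falls in a full cell. Condition on the first such index, its cell, and the other variables except $\xi_0$. Averaging over the cell turns $\dot X(t+\xi)-y_j$ into $Z(s)/\tau_j$, where $s$ is a constant plus $\xi_0$. The conditional mean therefore has absolute value at most $\kappa_j/(2\tau\tau_j)$. On the remaining event, use $|\dot X-y_j|\le1$. This proves (10) with $e_j=2^{-m}+\kappa_j/(2\tau d_{\min})$.

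Finally, take expectations of the rate inequalities in (1) and (3) at time $t+\xi$. This gives (11). For persistent queues and debts these rate inequalities are equalities, which gives the last claim. ∎

### D. Distance from the Optimum

**Lemma 4:** For $a\le t\le T-S-\tau$,

$$W\,\mathcal E(y(t))\le5V(t)+11h\tau\,e(t).$$

*Proof:* All quantities are taken at time $t$. Let $f(u)=2(u-1)/(u+1)$. This function is increasing, and

$$f(u)=u-1-g(u),\qquad uf(u)=u-1+g(u).\tag{12}$$

Write $u_j=y_j/\hat y_j$, $f_j=f(u_j)$, $g_j=g(u_j)$, and $\Gamma=\sum_jd_j(y_j-\hat y_j)$.

By (5), complementary slackness, (11) and (6),

$$\sum_jw_j(u_j-1)=\Gamma+\sum_l\hat p_l\big(y(K_l)-c_l\big)+\sum_j\hat q_j(y_j-y_{\pi(j)})\le\Gamma+2h\tau e.\tag{13}$$

By (12), $M_jf_j=\tau_j(y_j-\hat y_j)+\tau_j\hat y_jg_j$. Since $\hat y$ is feasible,

$$\sum_jM_jf_j\ge\Gamma+\sum_lp_l\big(y(K_l)-c_l\big)+\sum_jd_j\hat y_jg_j\ge\Gamma-V-\tau e+\sum_jd_j\hat y_jg_j.\tag{14}$$

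The last step uses Lemma 3 for persistent queues, and $p_l(y(K_l)-c_l)\ge-Q_l$ for the others.

It remains to replace $M_j$ by $w_j$ in (14). Equation (4) describes a flow up the trees, with supplies $w_j$, demands $M_j$, and flow $\Lambda_j$ from $j$ to $\pi(j)$. Decompose it into paths. This gives amounts $\mu_{ki}\ge0$, where $i$ is $k$ or an ancestor of $k$, with

$$\sum_i\mu_{ki}=w_k,\qquad \sum_k\mu_{ki}=M_i.$$

The paths that step from $j$ to $\pi(j)$ carry a total of $\Lambda_j$.

If $\mu_{ki}>0$, then $y_i>0$. Put $u'=y_k/\hat y_i$. Since $\hat y_k\le\hat y_i$, we have $u'\le u_k$, and so

$$f_i-f_k\le f(u_i)-f(u')=\frac{4(u_i-u')}{(1+u_i)(1+u')}\le\frac{4(y_i-y_k)_+}{y_i}\le4.$$

Paths that use a nonpersistent debt carry at most $V$ in total. On every other path, Lemma 3 bounds $y_i-y_k$ by twice the sum of $e_j$ over the nodes of the path. Also $\sum_k\mu_{ki}/y_i=\tau_i\le\tau$, and a path through a given node has at most $h$ possible upper ends. Therefore

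$$\sum_jM_jf_j-\sum_jw_jf_j=\sum_{k,i}\mu_{ki}(f_i-f_k)\le4V+8h\tau e.\tag{15}$$

By (12), $\sum_jw_jg_j=\sum_jw_j(u_j-1)-\sum_jw_jf_j$. Substitute (13)–(15). The terms $\Gamma$ cancel, leaving the stated bound. ∎

### E. Proof of Theorem 1

(a) Take $m=\lceil\log_2(34hN\tau/(W\epsilon))\rceil=O(\ell)$ and $a'=T-S-\tau$. For large $C_0$ we have $a'>a$. In this proof, the constants in $O(\cdot)$ are absolute.

The integral $\int_a^{a'}\mathbb E\dot D_j(t+\xi)\,dt$ equals $\mathbb E[D_j(a'+\xi)-D_j(a+\xi)]$. It differs from $T\bar y_j$ by at most the increase of $D_j$ on $[0,a+S]$ and $[a',T]$. Lemma 1(iii), equation (10) and $\|\hat y\|_1\le W/d_{\min}$ give

$$\Big\|T\bar y-\int_a^{a'}y(t)\,dt-(T-a'+a)\hat y\Big\|_1\le\int_a^{a'}e\,dt+O\big((h+m)\rho W\big).$$

Use (7), convexity of $\mathcal E$, the identity $\mathcal E(\hat y)=0$, and Lemma 4:

$$\mathcal E(\bar y)\le\frac1{WT}\int_a^{a'}(5V+17h\tau e)\,dt+O\big(h^2m\rho\,\tau/T\big).$$

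The term $N2^{-m}$ in (10) contributes at most $\epsilon/2$. Moreover, $\int_a^{a'}V\le S\int_a^{T-\tau}v$. Lemma 2 now gives

$$\mathcal E(\bar y)\le\frac\epsilon2+O\Big(m^2\sqrt{h^3\rho^3\ell\,\tau/T}\Big)+O\big(h^2m\rho\,\tau/T\big).$$

This is at most $\epsilon$ for a sufficiently large $C_0$.

(b) For each fixed $m$, Lemma 2 gives $V(t)\to0$. Lemmas 3 and 4 then give $\limsup_t\mathcal E(y(t))\le11h\tau N2^{-m}/W$. Since $m$ is arbitrary, $y(t)\to\hat y$.

Consider a sequence of times tending to infinity along which queues and debts converge. For each fixed $m$, any queue or debt with a positive limit is eventually persistent along this sequence. Applying Lemma 3 and then letting $m\to\infty$ shows that its constraint is tight at $\hat y$. Passing to the limit in (4) and dividing by $\hat y_j$ gives (5). ∎

## V. ADAPTIVE WEIGHT ALGORITHM

We now solve $\mathbf P$ itself.

**Assumption 1:** $\mathbf P$ is feasible. Each $U_j$ is concave and nondecreasing on $[0,1]$, with a Lipschitz derivative.

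The utilities of [1] satisfy this after linear extension outside their intervals of definition.

Each node sets its weight close to its rate times its marginal utility, as in Kelly's decomposition [16]. It adds enough tokens to fill its own propagation delay, as TCP Vegas does [17].

Nodes divide time into epochs, with epoch $n$ lasting $n^2$ time units. Their clocks run at the same rate but have arbitrary, unknown, fixed offsets. The network starts empty. Put

$$\gamma_n=(n+1)^{-1/2},\qquad \eta_n=1/\log(n+2).$$

Node $j$ starts with any $z_j^1\in(0,1]$.

**Adaptive Weight Algorithm.** In epoch $n$, node $j$ does the following.

*Step 1:* It creates $w_j^n(z^n)$ tokens labeled $n$, at unit rate, where

$$w_j^n(z)=z_j\Big(U_j'(z_j)+\frac{(b_j-z_j)_+}{\eta_n}+(1-\eta_n)d_j\Big)+\eta_n^2.\tag{16}$$

*Step 2:* It discards tokens with labels below $n$ and applies the dealing rule separately to each other label.

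*Step 3:* It measures its average received rate $\bar y_j^n$ over the epoch and sets $z_j^{n+1}=(1-\gamma_n)z_j^n+\gamma_n\bar y_j^n$.

A node needs only its own utility, minimum rate, branch delay and received rate. The sequences $\gamma_n$ and $\eta_n$ are the same for all networks.

**Theorem 2:** Under Assumption 1, in the fluid model with any delays $d_j>0$ and any fixed clock offsets, every limit point of $(\bar y^n)$ is an optimal solution of $\mathbf P$. At every limit point, each junction branch has the largest rate among its children. In particular, for strictly concave receiver utilities, the receiver throughputs converge to the unique optimal receiver rates.

*Proof:* Constants may now depend on the instance and the offsets. The notation $\tilde O$ also hides powers of $\log n$. We take $n$ large throughout.

*Accuracy within an epoch.* Uniformly over $z\in(0,1]^N$, we have $\eta_n^2\le w_j^n(z)=O(1/\eta_n)$. Thus $\tau_0=O(1/\eta_n)$, and (6) gives

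$$\hat y_j(w^n(z))\ge\beta_n:=c\,\eta_n^3\tag{17}$$

for some constant $c>0$.

The total number of tokens created through epoch $n$ is $\tilde O(n)$, so every queueing delay up to then is $\tilde O(n)$. Once all nodes have entered epoch $n$, an old token is discarded at the next junction or receiver it reaches. Apart from intervals of total length $\tilde O(n)$ at its ends, the epoch is therefore a run with weights $w^n(z^n)$.

Write $F_n$ for the corresponding objective and $\hat y^n$ for its maximizer. Theorem 1 applies with $\epsilon=\tilde O(1/n)$. Since $g(x/x')\ge(x-x')^2/2$ for $x\in[0,1]$ and $x'\in(0,1]$,

$$\|\bar y^n-\hat y^n\|=\tilde O(n^{-1/2}).\tag{18}$$

*A regularized objective.* Define

$$G_n(z)=U(z)-\frac1{2\eta_n}\sum_j(b_j-z_j)_+^2-\eta_n\sum_jd_jz_j+\eta_n^2\sum_j\log z_j,$$

and let $\zeta^n$ maximize $G_n$ over $Y$. Formula (16) ensures that

$$\nabla F_{w^n(z)}(z)=\nabla G_n(z),\tag{19}$$

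where the weights are held fixed in the left-hand gradient. The first-order conditions then give $\zeta^n=\hat y(w^n(\zeta^n))$. By (17), every coordinate of $\zeta^n$ is at least $\beta_n$.

The vector $z^n$ is a convex combination of $z^1,\bar y^1,\dots,\bar y^{n-1}$. Terms with index below $n/2$ have total coefficient $e^{-\Omega(\sqrt n)}$. By (17) and (18), $z^n$ is within $\tilde O(n^{-1/2})$ of a point $\tilde z^n\in Y$ whose coordinates are at least $\beta_n$.

All points used in the next step therefore lie in $[\beta_n/2,1]^N$. On this box, $F_n$, $G_n$, their gradients, and the Lipschitz constants of those gradients are $\tilde O(1)$. Both functions are $\eta_n^2$-strongly concave, and $|G_{n+1}-G_n|=\tilde O(1/n)$.

*Progress between epochs.* Put $\Delta_n=G_n(\zeta^n)-G_n(z^n)$ and $\lambda=n^{-1/4}$. By (19), concavity, and optimality of $\hat y^n$,

$$\begin{aligned}
\nabla G_n(z^n)\cdot(\hat y^n-z^n)&\ge F_n(\hat y^n)-F_n(z^n)\\
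&\ge F_n\big(\tilde z^n+\lambda(\zeta^n-\tilde z^n)\big)-F_n(z^n)\\
&\ge\lambda\,\nabla G_n(z^n)\cdot(\zeta^n-z^n)-\tilde O(n^{-1/2})\\
&\ge\lambda\Delta_n-\tilde O(n^{-1/2}).
\end{aligned}$$

The update in Step 3 and (18) give

$$G_{n+1}(z^{n+1})\ge G_n(z^n)+\gamma_n\nabla G_n(z^n)\cdot(\hat y^n-z^n)-\tilde O(1/n).$$

Also $G_{n+1}(\zeta^{n+1})\le G_n(\zeta^n)+\tilde O(1/n)$. Hence

$$\Delta_{n+1}\le(1-\gamma_nn^{-1/4})\Delta_n+\tilde O(1/n).$$

Iterating from index $\lceil n/2\rceil$, where $\Delta=\tilde O(1)$, yields $\Delta_n\le\tilde O(n^{-1/4})$. Strong concavity, applied at $\tilde z^n$, then gives $\|z^n-\zeta^n\|=\tilde O(n^{-1/8})$.

The weights $w^n(z^n)$ and $w^n(\zeta^n)$ thus differ by $\tilde O(n^{-1/8})$, and so do their objectives on the box. By strong concavity, their maximizers $\hat y^n$ and $\zeta^n$ differ by $\tilde O(n^{-1/16})$. With (18), this proves $\bar y^n-\zeta^n\to0$.

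*Identifying the limit.* Let $y^*$ solve $\mathbf P$, and let $y^0\in Y$ have all coordinates $c_{\min}/N$. Then

$$G_n(\zeta^n)\ge G_n\big((1-\eta_n)y^*+\eta_ny^0\big)=U(y^*)-o(1).$$

The three terms added to $U$ in $G_n$ are nonpositive. It follows that $\liminf U(\zeta^n)\ge U(y^*)$ and $\sum_j(b_j-\zeta_j^n)_+^2=O(\eta_n)$. Every limit point is therefore feasible and optimal.

Finally, suppose that a junction has $\zeta_j^n>\max_{k\in C_j}\zeta_k^n$. Lowering this coordinate is feasible, so $\partial_jG_n(\zeta^n)=\eta_n^2/\zeta_j^n-\eta_nd_j\ge0$. Thus $\zeta_j^n\le\eta_n/d_j$, and the excess over the children tends to zero. ∎

## VI. DISTRIBUTED IMPLEMENTATION

At the packet level, the fixed weight algorithm is as follows.

**Link's algorithm:** Forward packets in order of arrival.

**Source's algorithm:** On receiving a request, send one data packet down that branch.

**Receiver's algorithm:** On joining, send requests for $w_j$ units of data. On receiving a data packet, send one request.

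**Junction node's algorithm:** Keep a pointer into a cyclic list of the parent and the children. For each token received or created:

1. If it came from child $k$, increment $\Lambda_k$.
2. Advance the pointer to the next entry that is the parent or a child with positive debt.
3. For the parent, send a request. For a child $k$, send a data packet and decrement $\Lambda_k$.

A junction may send data before its latest requests have been answered, so it needs a playout buffer. Let $B$ bound $R_j-D_j$, measured in packets. A token dealt to a child after the node's $i$th request, and before its next, can carry the $(i-B)$th packet received. That packet has already arrived, and no child gets it twice. Only a bounded initial number of tokens lack a payload.

By (2), $R_j-D_j$ is at most the sum of $M_i$ along the path from the source to $j$. This sum never exceeds $W$. In the fluid model it is also at most $h\tau$ after the transient of Lemma 1. For layered data, a node would fill the slots it deals with the lowest layers first. As in [1], our objective depends only on the resulting rates.

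Now let packets have size $\sigma$, with weights rounded to multiples of $\sigma$. Let each traversal of a delay line take up to $\sigma$ extra time units, chosen adversarially.

**Theorem 3:** Fix a network, weights and $0<\epsilon\le1$. Let $T$ satisfy the bound in Theorem 1(a) with $\tau=\tau_0$. There is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, the packet throughputs satisfy $\mathcal E(\bar y)\le2\epsilon$ over every interval of length $T$ that begins at least $(h+2)\tau_0$ after the last token was created.

*Proof:* Otherwise there are violating intervals along a sequence $\sigma\to0$. Translate each to $[0,T]$ and subtract $D_j(0)$ from all counters of branch $j$. The initial values are then bounded.

On an interval of length $s$, each $O_{lj}$ and $D_j$ increases by at most $s+O(\sigma)$. A node that creates no tokens emits exactly as many as it receives. Induction from the leaves shows that, after the stated waiting time, every counter increases by $O(s+\sigma)$. By the Arzelà–Ascoli argument, a subsequence of the counters converges uniformly to nondecreasing Lipschitz functions.

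The ordering of the counters, the delay equations and (2) pass to the limit. Link $l$ emits at most $c_ls+\sigma$ in time $s$, and at least $c_ls-\sigma$ if it remains nonempty. It finishes serving exactly those packets that have arrived by time $t$ at time $t+Q_l(t)/c_l+O(\sigma)$. These facts give (1).

In each cycle of a junction's pointer, the parent gets one token. A child gets at most one, and exactly one if its debt stays positive. This gives (3).

The limit is therefore a run with $\mathcal E(\bar y)\ge2\epsilon$, contradicting Theorem 1. ∎

## VII. CONCLUDING REMARKS AND FUTURE WORK

Both families of prices in the multirate problem can be held in the state of the network itself. A link price is a queueing delay. The price of a parent constraint, multiplied by the branch rate, is a debt of tokens. FIFO service and round-robin dealing dissipate the same entropy, and propagation preserves it. This is why the fixed weight algorithm needs no gain matched to the delays.

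The method has costs. Prices appear as standing queues, and junctions need playout buffers. Our model excludes token loss and queueing of requests. The packet threshold in Theorem 3 is not explicit. The time bound of Theorem 1 applies to fixed weights only, and we have not evaluated either algorithm experimentally.

Two questions remain. The first is whether general concave utilities can be handled without epochs, while keeping a convergence time that is polylogarithmic in network size. The second is whether the dependence on the delay ratio $\rho$ can be removed.
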